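# A Short Proof of the Error Bound for Deep Density-Ratio Estimation with Bregman Divergence

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the main theorem of Zheng, Shen, Lin and Huang (2026), a high-probability bound on the population and empirical errors of a density-ratio estimator that minimizes a Bregman score over ReLU networks. We prove it at full strength, with a smaller constant, by an elementary and self-contained argument. The only probabilistic ingredient is that the expected supremum of $\prod_i\{1+g(Z_i)-Eg\}$ over a bounded class is at most the number of threshold patterns of the class on a double sample. One application to each sample gives both error bounds. No localization, chaining, contraction, covering numbers, or inequality of Bernstein or Talagrand is needed.

**Keywords:** Density ratio; Deep neural networks; Non-asymptotic error; Pseudo dimension; Symmetrization.

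## 1. Introduction

We revisit the error analysis of density-ratio estimators built from deep neural networks. Two independent i.i.d. samples $\{Z_{p,i}\}_{i=1}^{n_p}$ and $\{Z_{q,i}\}_{i=1}^{n_q}$ are drawn from densities $p^*$ and $q^*$ with a common support in $\mathcal Z=[0,1]^d$. The target is the ratio $R^*=q^*/p^*$, or its logarithm $D^*=\log R^*$.

Sugiyama et al. (2012) showed that many direct estimators of $R^*$ minimize an empirical Bregman score. Kato and Teshima (2021) analyzed neural estimators of this kind when $R^*$ is itself a network. Xu et al. (2025) bounded the expected error for two particular scores, allowing unbounded ratios.

Zheng et al. (2026, Theorem 6) treated every smooth and strongly convex score, with unequal sample sizes and a bounded target that need not be a network. They obtained a fast rate with an exponential tail, in both population and empirical norms. This is the main theorem of their paper, and their rates for Hölder targets are derived from it. Its proof is a four-step localization argument that rests on several substantial results of empirical process theory.

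In this work, we show that none of those results is needed. We make three contributions.

1. We prove a uniform deviation inequality with second-moment terms directly from the definition of the pseudo dimension (Lemma 5).
2. We deduce both conclusions of their Theorem 6 by applying this inequality once to each sample (Theorem 4). The only classical result used is Sauer's counting lemma, whose short proof is included.
3. We reduce the prefactor from about $24576(\mu/\sigma)e^{5M}$ or more to $180(\mu/\sigma)e^{3M}$.

Section 2 defines the estimator and Section 3 states the results. Section 4 compares the proof with earlier ones and credits the ideas it borrows. Section 5 concludes. All proofs are in the appendices.

**Notation.** Put $n=\min\{n_p,n_q\}$. For $h\in\{p,q\}$, let $E_hf=\int f\,h^*$ and $\widehat E_hf=n_h^{-1}\sum_if(Z_{h,i})$. The norms we use are
$$\|f\|_h^2=E_hf^2,\qquad \|f\|_{\max}^2=\max_hE_hf^2,\qquad \|f\|_{n_p,n_q}^2=\max_h\widehat E_hf^2 .$$
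The symbol $\mathbb E$ is expectation over all random variables, and $\mathbb I\{\cdot\}$ is an indicator.

## 2. Density-ratio estimation with Bregman divergence

For a differentiable convex function $\psi$, define the two losses
$$\ell_p(r)=r\psi'(r)-\psi(r),\qquad \ell_q(r)=-\psi'(r).$$
The Bregman score of a positive function $R$ and its empirical version are
$$\mathcal B(R)=E_p\ell_p(R)+E_q\ell_q(R),\qquad \widehat{\mathcal B}(R)=\widehat E_p\ell_p(R)+\widehat E_q\ell_q(R).$$
Since $E_qf=E_p(R^*f)$, we have
$$\mathcal B(R)-\mathcal B(R^*)=E_p\{\psi(R^*)-\psi(R)-\psi'(R)(R^*-R)\}. \tag{1}$$
Given a class $\mathcal F$ of ReLU feedforward networks, the estimator of $D^*$ is any measurable choice of
$$\widehat D\in\operatorname*{argmin}_{D\in\mathcal F}\widehat{\mathcal B}(e^D). \tag{2}$$
The network structure is not needed for the general bound. In Theorem 4, $\mathcal F$ may be any class of continuous functions on $\mathcal Z$.

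## 3. Main theoretical results

We first state the general bound and the inequality behind it, and then specialize to Hölder targets.

### 3.1 General error bounds

**Definition 1 (Pseudo dimension)** *A class $\mathcal G$ shatters the pairs $(z_1,y_1),\dots,(z_k,y_k)\in\mathcal Z\times\mathbb R$ if the vectors $(\mathbb I\{g(z_i)>y_i\})_{i\le k}$, $g\in\mathcal G$, exhaust $\{0,1\}^k$. The largest such $k$ is $\operatorname{Pdim}(\mathcal G)$.*

**Assumption 2** *For some $0<M<\infty$, the function $D^*$ and all members of $\mathcal F$ take values in $[-M,M]$.*

**Assumption 3** *There are constants $0<\sigma\le\mu<\infty$ such that*
$$\sigma(y-x)\le\psi'(y)-\psi'(x)\le\mu(y-x)\qquad\text{for } e^{-M}\le x<y\le e^M .$$

These are Assumptions 5 and 4 of Zheng et al. (2026). The second says that $\psi$ is $\sigma$-strongly convex and $\mu$-smooth on the interval where it is evaluated. Write
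$$\kappa=\mu/\sigma,\qquad V=\operatorname{Pdim}(\mathcal F),\qquad \xi_n=\sqrt{V\log n/n}.$$

**Theorem 4** *Let Assumptions 2 and 3 hold, and let $n\ge V\ge1$. Fix $D_0\in\mathcal F$ and $\gamma>0$. With probability at least $1-e^{-\gamma}$,*
$$\|\widehat D-D^*\|_{\max}^2+\|\widehat D-D^*\|_{n_p,n_q}^2\le56\kappa e^{5M}\|D_0-D^*\|_p^2+2(56\kappa e^{3M})^2\,\frac{V\log(4en/V)+\gamma}{n}. \tag{3}$$
*If $n\ge2$, then on the same event*
$$\max\big\{\|\widehat D-D^*\|_{\max},\ \|\widehat D-D^*\|_{n_p,n_q}\big\}\le180\kappa e^{3M}\Big(\xi_n+\|D_0-D^*\|_{\max}+\sqrt{\gamma/n}\Big). \tag{4}$$

**Remark 1** Taking $D_0$ to be a best approximation of $D^*$ in $\mathcal F$ gives both inequalities of Theorem 6 of Zheng et al. (2026). A network class contains all small affine functions of one coordinate, so $V\ge2$, and their hypothesis $n\ge V$ implies $n\ge2$.

Their explicit constant is at least $24576\kappa e^{5M}+\log_2M$, which exceeds ours whenever $M\ge2^{-24000}$. For arbitrarily small $M$, their term $\log_2M$ has to be read as its positive part, since their constant would otherwise become negative. With that reading, ours is smaller for every $M$. For $M\ge1$, (4) also gives their simplified constant $\tilde CMe^{5M}\mu/\sigma$, with $\tilde C=180$.

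The proof of Theorem 4 rests on the following inequality.

**Lemma 5 (Product inequality)** *Let $Z_1,\dots,Z_m$ be i.i.d., and write $Eg=\mathbb Eg(Z_1)$ and $\widehat Eg=m^{-1}\sum_ig(Z_i)$. Let $\mathcal G$ be a countable class of measurable functions with $|g|\le1/4$ and $\operatorname{Pdim}(\mathcal G)\le V$, where $1\le V\le m$. Then*
$$\mathbb E\sup_{g\in\mathcal G}\prod_{i=1}^m\{1+g(Z_i)-Eg\}\le(2em/V)^V. \tag{5}$$
*Consequently, for each $t>0$, with probability at least $1-e^{-t}$,*
$$\widehat E(g-2g^2)\le E(g+2g^2)+\frac{V\log(2em/V)+t}{m}\qquad\text{for all }g\in\mathcal G. \tag{6}$$

The product in (5) is linear in each factor. We may therefore replace each value $g(Z_i)$ by one random bit without changing the mean of the product, and the pseudo dimension bounds the number of possible bit patterns. Logarithms are taken only after the bits have been averaged out, so their variance never enters (6).

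Integrating the tail in (3) bounds the expected error, as in Corollary 7 of Zheng et al. (2026).

**Corollary 6** *Under the conditions of Theorem 4 with $n\ge2$, there is a universal constant $C$ such that*
$$\mathbb E\|\widehat D-D^*\|_{\max}^2+\mathbb E\|\widehat D-D^*\|_{n_p,n_q}^2\le C\kappa^2e^{6M}\Big(\xi_n^2+\inf_{D\in\mathcal F}\|D-D^*\|_p^2\Big).$$

### 3.2 Error bounds for Hölder targets

Let $\beta=k+a$ with $k\in\mathbb N^+$ and $a\in(0,1]$, and put $\bar\beta=\lfloor\beta\rfloor+1$. A function lies in $\mathcal H^\beta([0,1]^d,M)$ if its partial derivatives of order at most $k$ are bounded by $M$, and those of order $k$ are $a$-Hölder with constant $M$. For $K,L\in\mathbb N^+$, consider ReLU networks of width and depth
$$\mathcal W=38\bar\beta^2d^{\bar\beta}L\lceil\log_2(8L)\rceil,\qquad \mathcal D=21\bar\beta^2K\lceil\log_2(8K)\rceil. \tag{7}$$
As in Zheng et al. (2026), rates follow by inserting published approximation and dimension bounds into Corollary 6. These bounds, stated as Lemmas 9 and 10, play no part in Theorem 4.

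**Corollary 7** *Let $D^*\in\mathcal H^\beta([0,1]^d,M)$, let Assumption 3 hold, and let $\mathcal F$ consist of the networks (7) with output clipped to $[-M,M]$. If $n\ge V$, then*
$$\mathbb E\|\widehat D-D^*\|_{\max}^2\le C\big\{\xi_n^2+\bar\beta^4d^{2\lfloor\beta\rfloor+\beta}(KL)^{-4\beta/d}\big\}. \tag{8}$$
*For $L=1$ and $K=\lceil n^{d/(2d+4\beta)}\rceil$, this gives*
$$\mathbb E\|\widehat D-D^*\|_{\max}^2\le C\bar\beta^{10}d^{3\bar\beta}\,n^{-2\beta/(d+2\beta)}\log^3n. \tag{9}$$
*In both bounds, $C$ depends only on $(\mu,\sigma,M)$.*

**Remark 2** Bound (8) is the first part of their Theorem 10. Bound (9) has the rate of its second part, but a larger polynomial prefactor than their $\bar\beta^9d^{2\lfloor\beta\rfloor+\max(\beta,3)}$. We do not claim that prefactor together with $\log^3n$. Their calculation (43) starts with four logarithmic factors and appears to drop one, so it seems to support the smaller prefactor only with $\log^4n$. This point concerns the pseudo dimension of one architecture and has no bearing on their Theorem 6.

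## 4. Related work: comparison with existing proofs

The proof of Zheng et al. (2026) is a two-sample localization in the manner of Farrell et al. (2021). The table lists its components and what replaces them here.

| Task | Zheng et al. (2026) | This paper |
|---|---|---|
| Use the pseudo dimension | Entropy bound, chaining, contraction | Count threshold patterns |
| Obtain an exponential tail | Talagrand-type inequality (Bartlett et al., 2005) | Markov's inequality |
| Obtain the fast rate | Critical radius, dyadic shells | $\log(1+x)\ge x-x^2$ |
| Control the loss of $D_0$ | Bernstein's inequality | No separate step |
| Control the empirical norm | A further uniform deviation bound | No separate step |

Localization is also used for the fast-rate bound in the recent account of Jiao et al. (2026, Proposition 3.19). Several methods avoid it and could be adapted to the present problem.

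- Theorem 11.4 of Györfi et al. (2002) uses covering numbers and a separate comparison of empirical and population second moments.
- The uniform empirical Bernstein inequality of Maurer and Pontil (2009) uses sup-norm covers and concentration of the sample variance.
- Offset Rademacher complexities (Liang et al., 2015; Duan et al., 2023) give fast rates through a quadratic offset. Kanade et al. (2024) obtain exponential tails in this framework from symmetrization, contraction and a concentration inequality for the offset process.

Each of these needs a further argument, normally a covering bound, to reach the pseudo dimension. Such bounds are themselves proved from Sauer's lemma or a refinement of it. Lemma 5 goes from Sauer's lemma to the deviation inequality in one step.

The closest work to Lemma 5 is Portier (2026). He combines the double sample of Vapnik and Chervonenkis (1971) with random thresholds, a device also found in Pollard (1984), and obtains deviation bounds without covering numbers. His treatment of sets that miss the sample contains a special case of our exact averaging over swaps. His bounds are for nonnegative functions and scale with $\sqrt{Eg}$, whereas the rate in Theorem 4 requires signed functions and the scale $\sqrt{Eg^2}$. Using a product in place of an exponential is what gives the latter scale.

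Other ingredients also have precedents. Catoni (2004) derived VC bounds from exponential moments on an exchangeable enlarged sample. Products like (5) are the wealth processes of the betting approach to concentration (Waudby-Smith and Ramdas, 2024; Jang et al., 2023), and Wang and Mao (2024) use them with random signs on a double sample. The bound $\log(1+x)\ge x-x^2$ gives second-order terms in the same way in Cesa-Bianchi et al. (2007). Our quadratic term is an offset in the sense of Liang et al. (2015).

We have not found two things in earlier work. One is inequality (5) for real-valued classes. The other is the use of an offset small enough to keep the Bregman losses monotone, which removes the need for contraction.

## 5. Conclusions

The main error bound for deep Bregman density-ratio estimation follows from Sauer's lemma, an averaging identity and Markov's inequality. The population and empirical errors are controlled together, and the constant improves.

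The argument is tied to bounded classes of finite pseudo dimension. It does not replace chaining for larger classes, and it does not address the sharp rate for unbounded density ratios, a question raised by Zheng et al. (2026).

## Appendix A. Proofs and technical details

**Proof of Lemma 5.** Extend the sample to $2m$ i.i.d. pairs $(Z_i,U_i)$, where $U_i$ is uniform on $[-1/2,1/2]$ and independent of $Z_i$. Put
$$s_i(g)=\mathbb I\{g(Z_i)>U_i\},\qquad T=\{(s_1(g),\dots,s_{2m}(g)):g\in\mathcal G\}\subseteq\{0,1\}^{2m}.$$
For $\eta\in\{-1,1\}^m$, define the following sum of nonnegative terms:
$$Y_\eta=\sum_{s\in T}\prod_{i=1}^m\{1+\eta_i(s_i-s_{m+i})\}.$$

Fix $g$. Given $Z_1,\dots,Z_m$, the $m$ variables $1+s_i(g)-s_{m+i}(g)$ are independent, with means $1+g(Z_i)-Eg$. Their product is one term of $Y_{\mathbf 1}$, where $\mathbf 1=(1,\dots,1)$. Hence
$$\prod_{i=1}^m\{1+g(Z_i)-Eg\}\le\mathbb E(Y_{\mathbf 1}\mid Z_1,\dots,Z_m).$$
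The right side does not involve $g$, so the left side of (5) is at most $\mathbb EY_{\mathbf 1}$.

Swapping the pairs numbered $i$ and $m+i$ preserves the joint law of all the pairs, and its effect on $Y_\eta$ is to reverse the sign of $\eta_i$. Thus $\mathbb EY_\eta$ is the same for all $\eta$. Averaging over $\eta$ turns each product in $Y_\eta$ into $1$, so
$$\mathbb EY_{\mathbf 1}=\mathbb E\Big(2^{-m}\sum_\eta Y_\eta\Big)=\mathbb E|T|.$$
By Definition 1, $T$ shatters no set of more than $V$ coordinates. Lemma 8 gives $|T|\le(2em/V)^V$, which proves (5).

By Markov's inequality, with probability at least $1-e^{-t}$, every product in (5) is at most $e^t(2em/V)^V$. For $x=g(Z_i)-Eg\in[-1/2,1/2]$, we have
$$\log(1+x)\ge x-x^2\ge\{g(Z_i)-2g(Z_i)^2\}-E(g+2g^2).$$
Averaging over $i$ gives (6). ∎

**Proof of Theorem 4.** Put
$$b=e^M,\qquad\theta=\frac1{56\kappa b^2},\qquad\tau=\frac{V\log(4en/V)+\gamma}{n},\qquad R_0=e^{D_0}.$$
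On $[1/b,b]$, the function $\psi'$ is Lipschitz and $\sigma\le\psi''\le\mu$ almost everywhere. The losses are therefore absolutely continuous there, with $\ell_p'(r)=r\psi''(r)$ and $\ell_q'(r)=-\psi''(r)$ almost everywhere. In particular, both are $\mu b$-Lipschitz.

For $R=e^D$ with $D\in\mathcal F$, and for $h\in\{p,q\}$, define
$$a_h=\frac{\ell_h(R_0)-\ell_h(R)}{\mu b},\qquad w=(R-R^*)^2+(R_0-R^*)^2,\qquad g_h=\theta a_h+7\theta^2w .$$
These are functions on $\mathcal Z$, and their dependence on $D$ is suppressed.

***Step 1: each class $\{g_h:D\in\mathcal F\}$ is bounded by $1/4$ and has pseudo dimension at most $V$.*** We have $|a_h|\le|R-R_0|\le\sqrt{2w}$. Since $w\le2b^2$, we also have $7\theta w\le7\theta b\sqrt{2w}\le\sqrt{2w}/8$. Therefore
$$g_h^2\le2(9/8)^2\theta^2w\le3\theta^2w\le1/16. \tag{10}$$

For fixed $z$, the value $g_h(z)$ is a function of $r=R(z)\in[1/b,b]$. This function is monotone, because for almost every $r$,
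$$\frac{\partial g_p}{\partial r}=-\frac{\theta r\psi''(r)}{\mu b}+14\theta^2\{r-R^*(z)\}\le\theta r\Big(14\theta-\frac1{\kappa b}\Big)<0,$$
$$\frac{\partial g_q}{\partial r}=\frac{\theta\psi''(r)}{\mu b}+14\theta^2\{r-R^*(z)\}\ge\theta\Big(\frac1{\kappa b}-14\theta b\Big)>0.$$

Pointwise monotone maps do not increase the pseudo dimension. To see this, suppose that $2^k$ functions $g_h$ shatter $(z_i,y_i)_{i\le k}$. For each $i$, monotonicity gives a threshold $y_i'$ on $D(z_i)$ that separates those with $g_h(z_i)>y_i$ from the others. Then $\mathcal F$ shatters $(z_i,y_i')_{i\le k}$, so $k\le V$.

***Step 2: apply Lemma 5 to each sample.*** Let $D$ range over a countable sup-norm dense subset of $\mathcal F$, which exists because $C([0,1]^d)$ is separable. Apply (6) to the class of functions $g_h$, with $m=n_h$ and $t=\gamma+\log2$. The last term of (6) is at most $\tau$, because $V\ge1$, $n_h\ge n\ge V$, and $x^{-1}\log(4ex)$ decreases on $[1,\infty)$.

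By (10), $2g_h^2\le6\theta^2w$. Hence, with probability at least $1-e^{-\gamma}$, for both $h$ and all such $D$,
$$\theta\widehat E_ha_h+\theta^2\widehat E_hw\le\theta E_ha_h+13\theta^2E_hw+\tau. \tag{11}$$
Both sides are continuous in $D$ for the sup norm, so (11) holds on this event for every $D\in\mathcal F$.

***Step 3: take $D=\widehat D$ and add.*** By (2),
$$\widehat E_pa_p+\widehat E_qa_q=\frac{\widehat{\mathcal B}(R_0)-\widehat{\mathcal B}(R)}{\mu b}\ge0. \tag{12}$$
Put $\epsilon=\|R_0-R^*\|_p$. By Assumption 3, the integrand in (1) lies between $\frac\sigma2(R-R^*)^2$ and $\frac\mu2(R-R^*)^2$, and likewise with $R_0$ in place of $R$. Thus
$$\mathcal B(R_0)-\mathcal B(R)\le\frac\mu2\epsilon^2-\frac\sigma2\|R-R^*\|_p^2\le\mu\epsilon^2-\frac\sigma2E_pw .$$
Since $R^*\le b$, we have $(E_p+E_q)w\le2bE_pw$. Dividing the last display by $\mu b$ and using $1/(4\kappa b^2)=14\theta$ gives
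$$E_pa_p+E_qa_q\le\epsilon^2/b-14\theta(E_p+E_q)w. \tag{13}$$

Add the two inequalities (11) and insert (12) and (13). The result is
$$(\widehat E_p+\widehat E_q+E_p+E_q)w\le\frac{\epsilon^2}{\theta b}+\frac{2\tau}{\theta^2}.$$
The mean value theorem gives $(\widehat D-D^*)^2\le b^2w$ and $\epsilon\le b\|D_0-D^*\|_p$. Substituting these bounds and the value of $\theta$ proves (3).

For $n\ge2$, we have $4e\le n^4$, so $\tau\le5\xi_n^2+\gamma/n$. Taking square roots in (3) and using $56\sqrt{10}<180$ proves (4). ∎

**Proof of Corollary 6.** If $X\le A+B\gamma$ with probability at least $1-e^{-\gamma}$ for every $\gamma>0$, where $B>0$, then $\mathbb EX\le A+B$. Apply this to (3), use $V\log(4en/V)+1\le7V\log n$, and take the infimum over $D_0$. ∎

**Proof of Corollary 7.** Clipping the network of Lemma 9 to $[-M,M]$ does not increase its pointwise distance from $D^*$, and it bounds that distance by $2M$ on the exceptional set. By absolute continuity, the $p^*$-probability of this set can be made arbitrarily small. Hence
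$$\inf_{D\in\mathcal F}\|D-D^*\|_p^2\le324M^2\bar\beta^4d^{2\lfloor\beta\rfloor+\beta}(KL)^{-4\beta/d},$$
and Corollary 6 gives (8).

The networks (7) have $O(\mathcal W^2\mathcal D)$ parameters and $O(\mathcal W\mathcal D)$ units. Clipping is monotone, so it does not increase the pseudo dimension. For the stated $K$ and $L$, Lemma 10 gives
$$V\le C\mathcal W^3\mathcal D^2\le C'\bar\beta^{10}d^{3\bar\beta}n^{d/(d+2\beta)}\log^2n$$
with universal constants $C$ and $C'$. Also $K^{-4\beta/d}\le n^{-2\beta/(d+2\beta)}$ and $2\lfloor\beta\rfloor+\beta\le3\bar\beta$. Substitution into (8) proves (9). ∎

## Appendix B. Supporting lemmas

A set $T\subseteq\{0,1\}^N$ shatters a set $I$ of coordinates if its projection onto $I$ is all of $\{0,1\}^I$.

**Lemma 8 (Sauer, 1972; Shelah, 1972)** *If $T\subseteq\{0,1\}^N$ shatters no set of more than $V$ coordinates, then $|T|\le\sum_{j\le V}\binom Nj$. For $1\le V\le N$, this sum is at most $(eN/V)^V$.*

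**Proof.** We recall the standard induction on $N$. If $N=0$ or $V=0$, then $|T|\le1$. Otherwise, let $T'$ be the projection of $T$ onto the first $N-1$ coordinates. Let $T''$ consist of the elements of $T'$ that have both extensions in $T$, so that $|T|=|T'|+|T''|$. The set $T'$ shatters at most $V$ coordinates, and $T''$ at most $V-1$. Pascal's rule completes the induction. Finally,
$$(V/N)^V\sum_{j\le V}\binom Nj\le(1+V/N)^N\le e^V.\qquad∎$$

The next two results are used only in Corollary 7.

**Lemma 9 (Jiao et al., 2023, Theorem 3.3)** *Let $f\in\mathcal H^\beta([0,1]^d,M)$ with $\beta>1$, let $K,L\in\mathbb N^+$, and let $\delta>0$. Some ReLU network $\phi$ with the width and depth in (7) satisfies*
$$|f-\phi|\le18M\bar\beta^2d^{\lfloor\beta\rfloor+\beta/2}(KL)^{-2\beta/d}$$
*on $[0,1]^d$ outside a set of Lebesgue measure at most $\delta$.*

**Lemma 10 (Bartlett et al., 2019)** *The functions computed by a ReLU architecture with $\mathcal S$ parameters and $\mathcal U$ units form a class of pseudo dimension at most $C\mathcal S\mathcal U$, where $C$ is universal.*
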